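# Any sequence of local rates is possible for coordinate descent, and the price of a sparser model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once cyclic coordinate descent has identified the support of a solution, it converges linearly, at a rate determined by this support. For the Forward-Backward algorithm, a smaller support always gives a rate at least as good. We ask what relation holds between the rates of nested supports for coordinate descent. If their sizes are free, there is none: every design can be extended so as to have any prescribed rate, and every finite sequence in $(0,1)$ occurs as the rates of nested supports on one Lasso path. If their sizes are $s<p$, the smaller support can be slower by a factor $\Theta(ps)$ and no more, and the worst factor is asymptotic to $ps/(2\pi^2)$. We also find the order of the worst slowdown at finite accuracy. On an explicit standardized design, the rate jumps from $1/2$ to $1-O(p^{-2})$ when one feature leaves the model.

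## 1 Introduction

### 1.1 Local rates of coordinate descent

Cyclic proximal coordinate descent (CD) is a standard solver for problems of the form $\min_x f(x)+\sum_j g_j(x_j)$. The main example is the Lasso,
$$
\min_{x\in\mathbb R^p}\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1 , \tag{1}
$$
which is usually solved for a whole sequence of penalties $\lambda$ (Friedman et al., 2010).

Klopfenstein et al. (2020) showed, under regularity assumptions, that CD identifies the support $S$ of the solution in finite time. It then converges linearly. The rate $\rho_S$ is the spectral radius of the Jacobian of one epoch, restricted to $S$, and it agrees closely with their experiments over several penalties. Related asymptotic estimates were obtained by Bilenne (2015) and Tibshirani (2017).

This Jacobian is a Gauss–Seidel matrix, and much is known about it for a *fixed* set of variables. Sun and Ye (2021) proved that cyclic CD can be slower than randomized CD by a factor of order $p^2$, using equicorrelated features; see also Lee and Wright (2019). Swartworth et al. (2023) described the possible numerical ranges of products of projections.

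### 1.2 Dependence on the model

Along a regularization path the support changes, and so does the rate. One expects sparser models to be easier, and this is true in several senses.

- **Forward-Backward.** With $H=A^\top A$ and a fixed step $\gamma\le 1/\|H\|$, the local rate is $1-\gamma\lambda_{\min}(H_{SS})$ (Liang et al., 2017). By Cauchy interlacing, it can only improve when $S$ shrinks.
- **One epoch of CD.** The worst contraction of the objective over one epoch can only improve when $S$ shrinks. This follows from the identity of Xu and Zikatanov (2002). Gladin and Ibodova (2026) show that the unconstrained factor remains valid under box constraints.
- **Sign conditions.** If $H$ has nonpositive off-diagonal entries, $\rho_S$ is monotone in $S$ by Perron–Frobenius comparison (Varga, 2000).

None of these covers the local rate of CD on a general design. We therefore ask: *if $S\subset S'$, what does $\rho_{S'}$ say about $\rho_S$?* We know of no earlier treatment of this question, and of no bound on the slowdown that depends only on the sizes of the two supports.

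### 1.3 Notation

**General notation.** We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a square matrix $M$, $\rho(M)$ is its spectral radius, $\mathcal W(M)=\{x^*Mx:\|x\|=1\}$ its numerical range, and $M_-$ its strictly lower triangular part. For Hermitian $P$ we set $\operatorname{sk}(P)=P_--(P_-)^*$.

**Coordinate descent.** Given a symmetric $H\in\mathbb R^{p\times p}$ and $d\in\mathbb R^p$, define for $S\subseteq[p]$
$$
N=\operatorname{diag}(d)+H_-,\qquad J_S=I-N_{SS}^{-1}H_{SS},\qquad \rho_S=\rho(J_S).
$$
The matrix $J_S$ describes one cyclic pass of the updates $x_j\leftarrow x_j-(H_{SS}x)_j/d_j$.

### 1.4 Assumptions on the local problem

**Assumption 1.** $H\succ0$, and $d_j\ge H_{jj}$ for all $j$.

This is the local setting of Klopfenstein et al. (2020, Appendix B). With step sizes $\gamma_j\le1/L_j$, their restricted Jacobian is $J_S$ for
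$$H_{SS}=\nabla^2_{SS}f(x^\star)+\operatorname{diag}(g_j''(x_j^\star)),\qquad d_j=1/\gamma_j+g_j''(x^\star_j).$$
When we compare two nested supports, $[p]$ denotes the larger one.

For the Lasso we always take a design $A=(a_1,\dots,a_p)$ of full column rank and the usual *exact steps* $d_j=\|a_j\|^2$. Then $J_{[p]}$ is similar to
$$
T(A)=\Big(I-\frac{a_pa_p^\top}{\|a_p\|^2}\Big)\cdots\Big(I-\frac{a_1a_1^\top}{\|a_1\|^2}\Big),
$$
acting on the column span. We call $\rho(T(A))$ the *rate of the design*. It is unchanged when columns are rescaled.

A solution $x^\star$ of (1) with support $S$ is *non-degenerate* if $|a_j^\top(y-Ax^\star)|<\lambda$ for all $j\notin S$. Near such a solution, an epoch is affine on the vectors supported in $S$. Hence $\|x^{(k)}-x^\star\|^{1/k}\to\rho_S$ for almost every nearby starting point supported in $S$, so $\rho_S$ is the true rate of the algorithm.

### 1.5 Contributions

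- We prove that the local rates of nested supports on a Lasso path can be prescribed arbitrarily (Theorem 1).
- We determine the largest slowdown between supports of sizes $s<p$, with its asymptotic constant (Theorem 2).
- We determine the order of the largest slowdown at finite accuracy (Theorem 3).
- We exhibit the phenomenon on a Lasso problem solved in closed form (Section 4).

## 2 Prescribing the local rates

Our first result is in the spirit of the theorem of Greenbaum et al. (1996) on the convergence curves of GMRES.

**Theorem 1 (Any sequence of rates is possible).**

1. Let $A$ have full column rank and let $r\in(0,1)$. There is a design $\begin{pmatrix}A&*\\0&*\end{pmatrix}$ of full column rank whose rate is exactly $r$.
2. Let $r_1,\dots,r_m\in(0,1)$. There are a Lasso problem and penalties $\lambda_1>\dots>\lambda_m>0$ whose solutions are unique and non-degenerate, with supports $S_1\subsetneq\dots\subsetneq S_m$ and
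$$\rho_{S_i}=r_i\qquad\text{for all } i\in[m].$$

*Sketch of proof.*

- A first group of new features makes all nonzero eigenvalues of $T(A)$ real and equal. This reduces the problem to one slow mode.
- We couple this mode to features sharing a common factor, whose epoch matrix is triangular and Toeplitz. The characteristic polynomial then depends affinely on the autocorrelation of the coupling vector.
- Polynomial approximation moves the unwanted root away, and the Fejér–Riesz theorem provides the coupling vector.
- Rescaling the columns places the resulting nested designs on one Lasso path.

The full proof is in Appendix A.

**Comments on Theorem 1.** Slowing CD down by adding features is easy. The content of the theorem is that adding features can also make it arbitrarily fast, however slow it was. The new features are linearly independent of the old ones, and they cannot improve the condition number.

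The gain comes from non-normality. A related effect is used to accelerate Gaussian diffusions by a nonreversible drift (Hwang et al., 1993; Lelièvre et al., 2013). There the skew part is a free parameter, whereas here it is dictated by the Hessian.

## 3 The price of a sparser model

Theorem 1 places no limit on the number of features. We now fix the two sizes. Since $1/(1-\rho_S)$ is the time scale of local convergence, we measure the slowdown as follows.

**Definition 1 (Price of sparsity).** For $2\le s<p$,
$$
R(p,s)=\sup\ \frac{1-\rho_{[p]}}{1-\rho_S},
$$
where the supremum is over all $(H,d)$ satisfying Assumption 1 and all $S\subset[p]$ with $|S|=s$.

For Forward-Backward the corresponding quantity equals $1$. No bound is imposed on the conditioning, so even the finiteness of $R(p,s)$ requires a proof.

**Theorem 2 (Sharp price).** There is an absolute constant $c>0$ such that
$$c\,ps\le R(p,s)\le 7ps\qquad\text{for all }2\le s<p.$$
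Moreover, as $s\to\infty$, uniformly in $p>s$,
$$
R(p,s)=(1+o(1))\,\frac{ps}{2\pi^2}.
$$
Both lower bounds remain valid if the steps must be exact and $S$ and $[p]$ must be the supports of non-degenerate solutions of one Lasso problem, with $S$ at the larger penalty.

*Sketch of proof.*

- The Cayley transform of $J_S$ is a compression of that of $J_{[p]}$, in the geometry of $H$. This replaces interlacing.
- The isoperimetric inequality, applied in the coordinate basis, bounds the argument of its eigenvalues. This gives a factor $s/\pi$.
- The same inequality, applied in a Schur basis of the larger model and combined with a determinant bound, controls their modulus. This gives a factor $p/(2\pi)$.
- For the lower bound, we start from a triangular model with $p$ features. A symplectic change of variables moves its slowest rotation onto $s$ features, and an LU factorization restores triangularity exactly.

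The full proof is in Appendices B and C.

For non-normal matrices, the asymptotic rate may appear only after a long transient. We therefore also compare numbers of epochs. Let
$$
k_S(\varepsilon)=\min\big\{k\ge1:\ \|H_{SS}^{1/2}J_S^kH_{SS}^{-1/2}\|\le\varepsilon\big\}.
$$
This is the number of epochs needed to multiply the local quadratic objective gap by at most $\varepsilon^2$, from the worst starting point.

**Theorem 3 (Finite accuracy).** Under Assumption 1, for $|S|=s$ and $0<\varepsilon\le1/2$,
$$
k_S(\varepsilon)\le 20\,s\log(1/\varepsilon)\,k_{[p]}(\varepsilon).
$$
For every large $s$ there is a Lasso design with $p=s+1$ for which the reverse inequality holds, up to an absolute constant, for all $\varepsilon\in[2^{-s},1/2]$.

The upper bound is proved in Appendix B and its sharpness in Section 4.

**Comments on Theorems 2 and 3.** Removing a single feature already achieves the largest asymptotic price, $p^2/(2\pi^2)$. At the other extreme, a model with two features can be slower, by a factor of order $p$, than a model with $p$ features containing it. At fixed accuracy the price is of order $s$, whatever $p$ is.

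The constant $2\pi^2$ also appears in the lower bound of Sun and Ye (2021), and our examples use the same slow rotation. Their result compares two algorithms on one problem. Theorem 2 compares one algorithm on two nested problems, so it requires in addition an optimal way of cancelling that rotation and a proof that no better way exists.

## 4 Illustration

We use the following design, which is also the building block for Theorem 1. Let $Z$ be the $n\times n$ lower shift matrix.

**Lemma 1 (Common factor).** Let $0<c<1$ and $b=1-c$. In $\mathbb R^{n+1}$, with orthonormal basis $e_0,\dots,e_n$, take
$$a_j=\sqrt c\,e_0+\sqrt b\,e_j\quad(j\in[n]),\qquad a_{n+1}=e_0 .$$
Then $T(A)$ maps into $e_0^\perp$, and its restriction to $e_0^\perp$ is $G=c(I-bZ)^{-1}$. In particular, the rate of this design is $c$.

*Proof.* Start from $x\perp e_0$. Let $t_j$ be the $e_0$-coordinate after the $j$-th projection, with $t_0=0$. That projection changes $x_j$ into $x_j'=cx_j-\sqrt{bc}\,t_{j-1}$. Its output is orthogonal to $a_j$, so $\sqrt c\,t_j=-\sqrt b\,x_j'$. Hence $x_j'=cx_j+bx'_{j-1}$, with $x_0'=0$. The last projection erases the $e_0$-coordinate. ∎

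**A Lasso path with two pieces.** Take $c=1/2$, $n=s$, $p=s+1$ and $y=e_1+\dots+e_s$. All columns have unit norm. Put $\bar\lambda=s/(s+1+\sqrt2 s)$. The optimality conditions give the following non-degenerate solutions.

| penalty | $x_j^\star$ for $j\le s$ | $x_p^\star$ | local rate |
|---|---|---|---|
| $\bar\lambda<\lambda<1/\sqrt2$ | $\sqrt2(1-\sqrt2\lambda)/(s+1)$ | $0$ | at least $1-4\pi^2/s^2-O(s^{-3})$ |
| $0<\lambda<\bar\lambda$ | $\sqrt2\,(1-(1+\sqrt2)\lambda)$ | $-s(1-\lambda/\bar\lambda)$ | $1/2$ |

The second rate comes from Lemma 1. For the first, $S=[s]$ and $H_{SS}=\frac12(I+\mathbf 1\mathbf 1^\top)$, and we follow the eigenvalue computation of Sun and Ye (2021). The equation $J_Sx=\zeta x$ reads
$$2\zeta x_j+\zeta\sum_{i<j}x_i+\sum_{i>j}x_i=0\qquad(j\in[s]).$$
It is solved by $x_j=w^{-j}$ and $\zeta=w^{-s}$ whenever $w^s+w=2$ and $w\neq1$.

For large $s$, the map $\xi\mapsto(2\pi i+\log(2-e^\xi))/s$ is a contraction of the disc $|\xi|\le10/s$. Its fixed point gives such a root $w=e^\xi$, and satisfies $(s+1)\xi=2\pi i-\xi^2+O(s^{-3})$. Therefore $|\zeta|=e^{-s\operatorname{Re}\xi}=1-4\pi^2/s^2+O(s^{-3})$.

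**Sharpness in Theorem 3.** Write $(2-z)^{-k}=\sum_i g_iz^i$, where $g_i\ge0$. Then
$$
\|T(A)^{k+1}\|\le\|G^k\|\le\sum_{i<s}g_i\le2^s\sum_ig_i2^{-i}=2^s(2/3)^k .
$$
So $k_{[p]}(\varepsilon)\le4s+1$ for $\varepsilon\ge2^{-s}$. On the other hand, for large $s$,
$$k_S(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log(1/\rho_S)}\ge\frac{s^2}{40}\log(1/\varepsilon).$$
This proves the second assertion of Theorem 3. ∎

**Limits.** These are worst-case results, and we make no claim about typical data. The designs approaching the constant in Theorem 2 are nearly collinear, although the example above has the right order with correlations $1/2$ and $1/\sqrt2$. Theorem 1 does not control the path between the chosen penalties. For a non-quadratic loss the Hessian varies along the path, and Theorems 2 and 3 compare supports at a fixed Hessian.

**Conclusion and future work.** The local rates of CD on nested models are unrelated if the sizes of the models are free. For sizes $s<p$, the smaller model can be slower by a factor asymptotic to $ps/(2\pi^2)$, and no more. It remains to find the exact constant for fixed $s$, and the least number of features needed in Theorem 1 for a given design.

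## A Proofs for prescribed rates (Theorem 1)

**Lemma 2.** If $Q$ is real and $Q+Q^\top\succ0$, there is an invertible upper triangular $U$ such that $U^{-\top}QU^{-1}$ is lower triangular with unit diagonal. In particular, $1$ is the only eigenvalue of $(U^\top U)^{-1}Q$.

*Proof.* The leading minors of $Q$ are positive. Hence $Q=LU_1$, with $L$ lower triangular with positive diagonal and $U_1$ upper triangular with unit diagonal. Take $U=\operatorname{diag}(L)^{1/2}U_1$. ∎

The next lemma removes one slow mode. We use the Fejér–Riesz theorem in the following form: a nonnegative real cosine polynomial equals $|\sum_{j=1}^n v_je^{ij\theta}|^2$ for some $n$ and some real $v_j$.

**Lemma 3.** Fix $c\in(0,1)$. For every sufficiently small $\delta>0$, there are $n$ and a unit vector $u\in\mathbb R\times\mathbb R^n$ such that, with $G$ as in Lemma 1,
$$\rho\big((1\oplus G)(I-\delta uu^\top)\big)\le2c.$$

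*Proof.* We look for $u=(1/\sqrt2,v)$ with $\|v\|^2=1/2$.

*The characteristic polynomial.* Put $b=1-c$, $\omega=b/(1-cz)$ and $\Gamma(\omega)=\sum_{k\ge0}(v^\top Z^kv)\,\omega^k$. We have
$$
(I-zG)^{-1}zG=\frac{\omega-b}{b}\sum_k\omega^kZ^k,\qquad \frac z{1-z}=\frac{\omega-b}{b(1-\omega)},\qquad 1-z=\frac{(1-cz)(1-\omega)}c .
$$
The matrix determinant lemma gives, for $z\ne1/c$,
$$
\det\big(I-z(1\oplus G)(I-\delta uu^\top)\big)=c^{-1}(1-cz)^{n+1}q(\omega),
$$
where
$$
q(\omega)=1-\omega+\frac\delta b(\omega-b)\Big(\frac12+(1-\omega)\Gamma(\omega)\Big). \tag{2}
$$
A nonzero eigenvalue $1/z$ thus equals $c$, or $c\omega/(\omega-b)$ with $q(\omega)=0$. It suffices to choose $v$ so that $q$ has no zero in $|\omega|\le2$.

*Choice of $q$.* Let $q_0(\omega)=1-\omega+\frac{\delta}{2b}(\omega-b)(2-\omega)$, which is (2) with $\Gamma\equiv1/2$. For small $\delta$, Rouché's theorem shows that $q_0$ has exactly one zero in $|\omega|<2$. This zero lies in $(1,2)$, because $q_0(1)>0>q_0(2)$. Since $q_0(0)>0$, we can write $q_0=e^h$ near a closed disc $|\omega|\le\varrho$ with $\varrho>1$, where $h$ is holomorphic with real Taylor coefficients.

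Consider the following approximation of a holomorphic function: take a Taylor polynomial, and add the polynomial of degree at most two that restores the values at $0$, $b$ and $1$. If the disc of convergence has radius larger than $1$, these approximations converge locally uniformly in it.

Apply this first to $h$, obtaining a polynomial $\tilde h$. Apply it then to the entire function $e^{\tilde h}$, which has no zeros. We obtain a real polynomial $q$ which

- agrees with $q_0$ at $0$, $b$ and $1$,
- is as close to $q_0$ as we wish on $|\omega|=\varrho$,
- has no zero in $|\omega|\le2$.

*Choice of $v$.* The function
$$
\Gamma(\omega)=\frac12+\frac{b\,(q-q_0)(\omega)}{\delta(\omega-b)(1-\omega)}
$$
is a real polynomial satisfying (2), and $\Gamma(0)=1/2$. By the maximum principle we may assume that $|\Gamma-1/2|<1/4$ on the unit circle. There $2\operatorname{Re}\Gamma-1/2$ is positive, so it equals $|\sum_j v_j\omega^j|^2$ for a real vector $v$. Comparing coefficients gives $\|v\|^2=1/2$ and $\Gamma(\omega)=\sum_k(v^\top Z^kv)\omega^k$. ∎

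The last lemma adds columns of small norm to a Lasso problem, a device also used by Mairal and Yu (2012).

**Lemma 4.** Let $A$ have full column rank and let $\emptyset\ne S_1\subsetneq\dots\subsetneq S_m=[p]$. After a positive rescaling of the columns, there are $y$ and $\lambda_1>\dots>\lambda_m>0$ such that the solution of (1) at $\lambda_i$ is non-degenerate with support $S_i$.

*Proof.* For a fixed design and penalty, having a non-degenerate solution with given support and signs is an open condition on $y$. Indeed, the candidate solution is affine in $y$, and the remaining optimality conditions are strict inequalities.

Suppose the claim holds for the columns in $S_i$ and the first $i$ supports; there is nothing to suppose for $i=0$. Scale the columns in $S_{i+1}\setminus S_i$ so that their inner products with the $i$ optimal residuals are less than $\lambda_i$ in absolute value. The first $i$ solutions are then unchanged and remain non-degenerate.

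Perturb $y$ slightly so that the least squares solution on $S_{i+1}$ has no zero entry. For all sufficiently small $\lambda_{i+1}$, the Lasso solution on these columns has support $S_{i+1}$. ∎

**Proof of Theorem 1.** Identify the column span of $A$ with $\mathbb R^s$, and let $T=T(A)$. If $\|Tx\|=\|x\|$, every projection fixes $x$, so $x=0$. Thus $\|T\|<1$, and Lemma 2 applies to $Q=I-T$. Put $c=r/2$. Take $\delta\in(0,1)$ small enough for Lemma 3, and such that $C=\sqrt\delta\,U^{-1}$ has norm less than $1$.

*Step 1: making the spectrum real.* Embed $\mathbb R^s$ as the first summand of $\mathbb R^{2s}$, and consider the isometry
$$Y=\begin{pmatrix}C\\(I-C^\top C)^{1/2}\end{pmatrix}.$$
Append to the design an orthonormal basis of $(\operatorname{ran}Y)^\perp$. The epoch matrix becomes $T_1=YY^\top(T\oplus I)$. Its nonzero eigenvalues are those of
$$Y^\top(T\oplus I)Y=I-\delta\,U^{-\top}QU^{-1},$$
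so they all equal $1-\delta$. Hence $T_1$ is triangular in a real orthonormal basis $u_1,\dots,u_{2s}$, with diagonal entries in $\{0,1-\delta\}$.

*Step 2: removing the slow modes.* For each $i$ with diagonal entry $1-\delta$, add $n+1$ new dimensions to enlarge the line $\mathbb Ru_i$ into a space
$$E_i\cong(\mathbb R\times\mathbb R^n)\oplus\mathbb Re_0,$$
in which $u_i$ is the vector $u$ of Lemma 3. Append the $n+1$ columns of Lemma 1 in $\mathbb R^n\oplus\mathbb Re_0$. For the other indices set $E_i=\mathbb Ru_i$. The spaces $E_i$ are mutually orthogonal, and the design is still square.

The old columns act as $T_1$ on $\mathbb R^{2s}$ and as the identity on its orthogonal complement. This map is block triangular in $\bigoplus_iE_i$, with diagonal blocks $0$ or $I-\delta uu^\top$. The new columns act block diagonally.

By Lemma 1, each nonzero diagonal block of the product maps into $e_0^\perp$, and equals $(1\oplus G)(I-\delta uu^\top)$ there. By Lemma 3, the spectral radius of the product is at most $2c=r$. In particular $1$ is not an eigenvalue, so no nonzero vector is orthogonal to all the columns. The square design is therefore invertible.

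*Step 3: adjusting the rate.* Append two unit columns, orthogonal to all the others, with inner product $\sqrt r$. They contribute the eigenvalues $0$ and $r$. This proves part 1.

For part 2, start from a single column and apply part 1 successively with $r_1,\dots,r_m$. Then apply Lemma 4, recalling that rescaling the columns does not change the rates. ∎

## B Proofs of the upper bounds (Theorems 2 and 3)

Let $E=\operatorname{diag}(2d_j-H_{jj})$. Then $E_{jj}\ge d_j\ge H_{jj}$ and $2N-H=E+\operatorname{sk}(H)$. As in the classical theory of relaxation methods (Young, 1971), we pass to the Cayley transform
$$
M_S=H_{SS}^{-1/2}(2N-H)_{SS}H_{SS}^{-1/2}.
$$
It satisfies
$$
T_S:=H_{SS}^{1/2}J_SH_{SS}^{-1/2}=(M_S-I)(M_S+I)^{-1}.
$$
Write $M=M_{[p]}$. The Hermitian part of $M_S$ is positive definite, so $\|T_S\|<1$. Moreover,
$$
\mathcal W(M_S)=\{x^*Ex+x^*\operatorname{sk}(H)x:\ x^*Hx=1,\ \operatorname{supp}x\subseteq S\}\subseteq\mathcal W(M). \tag{3}
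$$
In this appendix we write $\mu=\alpha+i\beta$ with $\alpha,\beta$ real, and we use
$$
1-\Big|\frac{\mu-1}{\mu+1}\Big|^2=\frac{4\alpha}{|1+\mu|^2}. \tag{4}
$$

**Lemma 5.** For Hermitian $P\succeq0$ and every complex vector $x$,
$$
|x^*\operatorname{sk}(P)x|\le\frac1\pi\Big(\sum_j\sqrt{P_{jj}}\,|x_j|+\sqrt{x^*Px}\Big)^2 .
$$

*Proof.* This is Hurwitz's proof of the isoperimetric inequality. Let $w_j=x_jP^{1/2}e_j$. Consider the closed polygon starting at $0$ with successive edges $w_1,w_2,\dots$, and finally $-\sum_jw_j$. Its length $\ell$ is the expression in parentheses. Parametrize it at constant speed by $\phi$ on $[0,1]$. Then
$$
|x^*\operatorname{sk}(P)x|=2\Big|\operatorname{Im}\sum_{i>j}w_i^*w_j\Big|=2\Big|\operatorname{Im}\int_0^1\dot\phi^*\phi\Big|\le4\pi\sum_{k\in\mathbb Z}k^2\|\hat\phi_k\|^2=\frac{\ell^2}\pi .\qquad∎
$$

**Lemma 6.** If $\mu\in\mathcal W(M_S)$ and $|S|=s$, then
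$$s\alpha\ge1\qquad\text{and}\qquad|\beta|\le\frac{(\sqrt{s\alpha}+1)^2}{\pi}\le\frac{4s\alpha}\pi .$$

*Proof.* For $x$ as in (3), the triangle and Cauchy–Schwarz inequalities give
$$1\le\sum_j\sqrt{H_{jj}}\,|x_j|\le\sqrt{s\,x^*Ex}=\sqrt{s\alpha}.$$
Apply Lemma 5 to $H$. ∎

The next lemma bounds the numerical range of $M$ using only $\rho_{[p]}$. Controlling one Hermitian component of a triangular operator by the other is a classical idea (Gohberg and Krein, 1970). We combine it with a determinant bound to gain the factor $1/2$ needed for sharpness.

**Lemma 7.** Let $\tau=2/(1-\rho_{[p]})$. If $\mu\in\mathcal W(M)$, then $\alpha\le p\tau$ and
$$
|\beta|\le\frac1\pi\Big(\sqrt{\tfrac12p\tau(1+p^{-1/3})}+\sqrt\alpha\Big)^2+2p^{2/3}\tau\le4p\tau .
$$

*Proof.* The eigenvalues $\mu_j$ of $M$ have positive real part. They satisfy $1+\mu_j=2/(1-\zeta_j)$, where the $\zeta_j$ are the eigenvalues of $J_{[p]}$. Hence $|\mu_j|\le|1+\mu_j|\le\tau$.

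Work in a unitary basis in which $M$ is lower triangular, and let $P=(M+M^*)/2\succ0$. Then
$$
P_{jj}=\operatorname{Re}\mu_j,\qquad M=P+\operatorname{sk}(P)+i\operatorname{diag}(\operatorname{Im}\mu_j). \tag{5}
$$
In particular $\alpha\le\operatorname{tr}P\le p\tau$. Since $\det P=\det E/\det H$, we also have
$$
\prod_j|\mu_j|\le\det(M+I)=\frac{2^p\prod_jd_j}{\det H}\le2^p\det P. \tag{6}
$$

Let $\theta=p^{1/3}\tau$. Split $P=P_1+P_2$, where $P_2=\min(P,\theta)$ by functional calculus, and put $u_j=(P_2)_{jj}\in(0,|\mu_j|]$. The bound $1+t\le e^t$ and Hadamard's inequality give
$$
\det P\le e^{\operatorname{tr}P_1/\theta}\det P_2\le e^{p\tau/\theta}\prod_ju_j .
$$
By (6), the numbers $u_j/|\mu_j|$ have geometric mean at least $\frac12e^{-\tau/\theta}$. Their arithmetic mean is at least as large. Therefore
$$
\operatorname{tr}P_1\le\sum_j(|\mu_j|-u_j)\le\tau\sum_j\Big(1-\frac{u_j}{|\mu_j|}\Big)\le p\tau\big(1-\tfrac12e^{-\tau/\theta}\big)\le\tfrac12p\tau(1+p^{-1/3}).
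$$

Now write $\mu=x^*Mx$ with $\|x\|=1$, and bound the three contributions to $\beta$ in (5):

- Lemma 5 and Cauchy–Schwarz give $|x^*\operatorname{sk}(P_1)x|\le(\sqrt{\operatorname{tr}P_1}+\sqrt\alpha)^2/\pi$.
- We have $\|\operatorname{sk}(P_2)\|\le\|P_2\|_F\le\sqrt{\theta p\tau}=p^{2/3}\tau$.
- The diagonal term contributes at most $\tau$. ∎

**Upper bounds in Theorem 2.** Let $\mu$ be an eigenvalue of $M_S$ with $|\mu-1|/|\mu+1|=\rho_S$. By (3), both Lemmas 6 and 7 apply to it. By (4) and $1-\rho_S\ge(1-\rho_S^2)/2$,
$$
\frac{1-\rho_{[p]}}{1-\rho_S}\le\frac1\tau\Big(\frac1\alpha+2+\alpha+\frac{\beta^2}\alpha\Big)\le2p+\frac{\beta^2}{\alpha\tau}.
$$
Here we used $1/\alpha\le s$, $\alpha\le p\tau$ and $\tau\ge2$. Since $|\beta|/\alpha\le4s/\pi$ and $|\beta|\le4p\tau$, we get $R(p,s)\le7ps$.

For the asymptotic constant we distinguish three cases.

- If $\alpha\le s^{-1/2}$, Lemma 6 gives $\beta^2/(\alpha\tau)\le s^{3/2}=o(ps)$.
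- If $\alpha\ge p\tau s^{-1/2}$, Lemma 7 gives $\beta^2/(\alpha\tau)\le16p\sqrt s=o(ps)$.
- Otherwise, Lemma 6 gives $|\beta|/\alpha\le(1+s^{-1/4})^2s/\pi$, and Lemma 7 gives $|\beta|/\tau\le(1+o(1))p/(2\pi)$.

Hence $R(p,s)\le(1+o(1))ps/(2\pi^2)$, uniformly in $p>s$. ∎

**Upper bound in Theorem 3.** Let $k=k_{[p]}(\varepsilon)$. Since $\|T_{[p]}\|\le1$ and $\|T_{[p]}^k\|\le1/2$, the Neumann series gives
$$\|M+I\|=2\|(I-T_{[p]})^{-1}\|\le4k.$$
For $\mu\in\mathcal W(M_S)$, we thus have $|1+\mu|\le4k$ by (3), and $|1+\mu|\le4s\alpha$ by Lemma 6. So the right side of (4) is at least $1/(4sk)$.

The theorem of Crouzeix and Palencia (2017) states that $\|\varphi(B)\|\le(1+\sqrt2)\max_{\mathcal W(B)}|\varphi|$, for every matrix $B$ and every $\varphi$ holomorphic near $\mathcal W(B)$. It yields
$$\|T_S^j\|\le(1+\sqrt2)\,e^{-j/(8sk)}.$$
Therefore $k_S(\varepsilon)\le\lceil8sk\log((1+\sqrt2)/\varepsilon)\rceil\le20sk\log(1/\varepsilon)$. ∎

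## C Proofs of the lower bounds (Theorem 2)

Let $V_n$ be the $n\times n$ matrix with ones on and below the diagonal and zeros above. Let $(K_n)_{ij}=\operatorname{sign}(i-j)$, so that
$$
V_n=\tfrac12(I+\mathbf 1\mathbf 1^\top+K_n). \tag{7}
$$
For a subspace $X$, we write $Q_X$ for the orthogonal compression of a matrix $Q$ to $X$. All the examples below use exact steps, so Lemma 4 places them on a Lasso path.

### C.1 Reduction to bilinear forms

**Lemma 8.** Let $m=p-1$ and $S\subseteq[m]$ with $|S|=s\ge2$. Let $\Lambda\in\mathbb R^{m\times n}$ be injective, and set
$$Q=\Lambda^\top V_m\Lambda,\qquad X=\{\xi:\ \operatorname{supp}(\Lambda\xi)\subseteq S,\ \mathbf 1^\top\Lambda\xi=0\}.$$
Suppose that $W\succ0$ and that $1$ is the only eigenvalue of $W^{-1}Q$. Then every eigenvalue $\mu$ of $W_X^{-1}Q_X$ satisfies
$$R(p,s)\ge|\mu|^2/\operatorname{Re}\mu .$$

*Proof.* Let $\mathcal Z=\mathbf 1^\perp\subset\mathbb R^p$, and let $\mathcal Z_S$ be its subspace of vectors supported in $S$. We take two successive limits.

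*Nearly collinear designs.* Fix a $p\times p$ matrix $\tilde W\succ0$. Take $H=\mathbf 1\mathbf 1^\top+\epsilon\tilde W$ with exact steps, so that $N=V_p+O(\epsilon)$. As $\epsilon\to0$, $J_{[p]}\to I-e_1\mathbf 1^\top$, and one eigenvalue tends to $0$. In a basis adapted to $\mathbb R\mathbf 1\oplus\mathcal Z$, we see that
$$
\epsilon^{-(p-1)}\det(H-\epsilon\nu N)\longrightarrow p\det\big((\tilde W-\nu V_p)_{\mathcal Z}\big),
$$
locally uniformly in $\nu$.

The limit has $p-1$ roots $\nu_j$. Each has the form $x^*\tilde Wx/x^*V_px$, so (7) and $\|V_p\|\le p$ give
$$\operatorname{Re}\nu_j\ge|\nu_j|/(2p)>0. \tag{8}$$
By Hurwitz's theorem, the other eigenvalues of $J_{[p]}$ are $1-\epsilon\nu_j+o(\epsilon)$. Hence
$$1-\rho_{[p]}=\epsilon\min_j\operatorname{Re}\nu_j+o(\epsilon).$$
The same holds for $\rho_S$, with $\mathcal Z_S$ in place of $\mathcal Z$.

*Selecting a subspace.* Let $\hat\Lambda\xi=(\Lambda\xi,-\mathbf 1^\top\Lambda\xi)\in\mathcal Z$. Then $\hat\Lambda^\top V_p\hat\Lambda=Q$. Choose $W_0\succ0$ with $\hat\Lambda^\top W_0\hat\Lambda=W$. Take $\tilde W=W_0+t\Pi$, where $\Pi$ is the orthogonal projector onto $(\operatorname{ran}\hat\Lambda)^\perp$.

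For $\mathcal Z'\in\{\mathcal Z,\mathcal Z_S\}$, let $Y=\mathcal Z'\cap\operatorname{ran}\hat\Lambda$. Block inversion shows that $(\tilde W_{\mathcal Z'})^{-1}\to((W_0)_Y)^{-1}\oplus0$ as $t\to\infty$. So the numbers $1/\nu_j$ converge to the eigenvalues of $((W_0)_Y)^{-1}(V_p)_Y$, together with some zeros. By (8), the roots $\nu_j$ corresponding to these zeros have real parts tending to $+\infty$.

For $\mathcal Z'=\mathcal Z$ we have $Y=\operatorname{ran}\hat\Lambda$, and $\min_j\operatorname{Re}\nu_j\to1$. For $\mathcal Z'=\mathcal Z_S$ we have $Y=\hat\Lambda X$, and the minimum tends to a limit at most $\operatorname{Re}(1/\mu)=\operatorname{Re}\mu/|\mu|^2$. ∎

### C.2 The asymptotic constant

All estimates in this subsection hold as $s\to\infty$, uniformly in $p>s$.

Let $m=p-1$, and let $S$ consist of the last $s$ indices of $[m]$. Set $n=m$ if $s>m^{2/3}$ (case A), and $n=m-s$ otherwise (case B). In both cases $n\ge s$ for large $s$, and $n=(1+o(1))p$. Let $\iota:\mathbb R^n\to\mathbb R^m$ append zeros, and write $K=K_m$.

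**Fourier modes.** Summing a geometric series shows that the compression of $K_k$ to $\mathbf 1^\perp$ has the eigenvectors $(e^{2\pi ijl/k})_{j\in[k]}$, with eigenvalues $-i\cot(\pi l/k)$, for $1\le l<k$.

Put $\kappa_k=\cot(\pi/k)$. Let $F_k\in\mathbb R^{k\times2}$ have rows $\sqrt{2/k}\,(\cos\frac{2\pi j}k,\sin\frac{2\pi j}k)$. Its columns are orthonormal and have zero sum. Up to constant columns,
$$K_kF_k=\kappa_kF_k\Omega,\qquad\text{where }\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Let $F=\iota F_n$. Let $F'\in\mathbb R^{m\times2}$ equal $\pm\sqrt{\kappa_n/\kappa_s}\,F_s$ on $S$ and zero elsewhere. Then
$$F^\top KF=F'^\top KF'=\kappa_n\Omega. \tag{9}$$
We choose the sign so that $\Theta=F'^\top F$ has nonpositive trace. Set
$$D=F'-F,\qquad B=D^\top KF=\kappa_n(\Theta-I)\Omega .$$
In case B the last identity holds with $\Theta=0$, because $F$ and $KF$ vanish on $S$.

**Step 1: $\|B^{-1}\|=O(1/n)$.** Let $f=F\binom1i$ and $f'=F'\binom1i$. A direct expansion gives $4\det\Theta=|f'^*f|^2-|f'^\top f|^2$. In case A, for large $s$,
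$$
|f'^\top f|=\sqrt{\frac{\kappa_n}{\kappa_s}}\,\frac2{\sqrt{ns}}\,\Big|\sum_{j=1}^se^{2\pi ij(1/s+1/n)}\Big|\le\frac{2+o(1)}{s\sin(\pi/s)}\le1 .
$$
So in both cases $\det(\Theta-I)=1-\operatorname{tr}\Theta+\det\Theta\ge3/4$, and $\det B\ge\frac34\kappa_n^2$.

The columns of $F$ and $F'$ have $\ell_1$-norm $O(\sqrt n)$, and $|K_{ij}|\le1$. Hence $\|B\|=O(n)$. As $B$ is $2\times2$, the claim follows.

**Step 2: moving the mode onto $S$.** Define
$$
\Sigma=I+DB^{-1}D^\top K,\qquad\Lambda=\Sigma\iota=\iota+D\Psi^\top,\qquad\Psi=-\iota^\top KDB^{-\top}.
$$
Then $\Lambda F_n=F'$ and $\mathbf 1^\top\Lambda=\mathbf 1^\top$. Equation (9) says that $B-B^\top+D^\top KD=0$. Therefore
$$
\Sigma^\top K\Sigma=K+KDB^{-\top}\big(B^\top-B-D^\top KD\big)B^{-1}D^\top K=K .
$$
By (7), with $D'=\iota^\top D$,
$$
Q:=\Lambda^\top V_m\Lambda=\tfrac12(\Lambda^\top\Lambda+\mathbf 1\mathbf 1^\top+K_n)=V_n+\Delta, \tag{10}
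$$
where $2\Delta=D'\Psi^\top+\Psi D'^\top+\Psi D^\top D\Psi^\top$.

**Step 3: $\|V_n^{-1}\Delta\|_F=o(1)$.** We have $\|D\|=O(\sqrt{n/s})$. The entries of $KD$ are $O(\sqrt n)$, so Step 1 gives $\|\Psi\|=O(1)$. Consequently
$$\|\Lambda\|=O(\sqrt{n/s}). \tag{11}$$

The matrix $V_n^{-1}=I-Z$ takes successive differences. From the explicit entries of $F$ and $F'$, the norm $\|V_n^{-1}D'\|$ is $O(\sqrt n/s)$ in case A. It is $O(n^{-1/2})$ in case B, where $D'=-F_n$. In both cases it is $O(n^{-1/6})$.

Since $\mathbf 1^\top D=0$, we have $KD=2V_mD-D$. Also $\iota^\top V_m=V_n\iota^\top$. Hence
$$V_n^{-1}\Psi=-(2D'-V_n^{-1}D')B^{-\top},$$
which has norm $O(\|D'\|/n)$. As $\Delta$ has rank at most four,
$$
\|V_n^{-1}\Delta\|_F=O\Big(n^{-1/6}+\frac{\|D'\|^2}n+\frac{\|D'\|}s\Big).
$$
The second term is $O(1/s)$. The third is $O(n^{-1/2})$ in case A and $O(1/s)$ in case B. This proves the claim.

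In particular, $Q$ is invertible for large $s$. So $\Lambda$ is injective, and $Q+Q^\top\succ0$ by (10).

**Step 4: choice of $W$.** Let $\Phi=V_n^{-1}\Delta$, and let $\mathcal U$ extract the strictly upper triangular part of a matrix. The map $Y\mapsto-\mathcal U(\Phi+\Phi Y)$ is a contraction in Frobenius norm. Its fixed point $Y$ is strictly upper triangular, with $\|Y\|_F=o(1)$.

The matrix $L=(I+\Phi)(I+Y)$ is then lower triangular, and $\|L-I\|_F=o(1)$. Thus $Q=(V_nL)(I+Y)^{-1}$ is the factorization in the proof of Lemma 2, with $U=\operatorname{diag}(L)^{1/2}(I+Y)^{-1}$. Set $W=U^\top U$. Then $1$ is the only eigenvalue of $W^{-1}Q$, and
$$\|W-I\|=o(1). \tag{12}$$

**Step 5: the slow eigenvalue on $S$.** The space $X$ of Lemma 8 satisfies $\operatorname{ran}F_n\subseteq X\subseteq\mathbf 1^\perp$. So the normal matrix $(K_n)_X/\kappa_n$ has norm $1$, and it has the simple eigenvalue $-i$ with unit eigenvector $\xi_0=F_n\binom1i/\sqrt2$. Its other eigenvalues are at distance at least $1/2$ from $-i$, because $\cot(2\pi/n)\le\kappa_n/2$. By (10), (11) and (12),
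$$
\frac2{\kappa_n}W_X^{-1}Q_X=\frac{(K_n)_X}{\kappa_n}+o(1)\quad\text{in operator norm.}
$$

On the circle of radius $1/4$ around $-i$, the unperturbed resolvent has norm at most $4$, whatever the dimension. The associated Riesz projector therefore changes by $o(1)$ and keeps rank one. Hence $W_X^{-1}Q_X$ has a unit eigenvector $\xi=\xi_0+o(1)$, whose eigenvalue satisfies $|\mu|=(1+o(1))\kappa_n/2$.

Since $\|\Lambda\xi_0\|^2=\kappa_n/\kappa_s$, equations (10), (11) and (12) also give
$$
\operatorname{Re}\mu=\frac{\|\Lambda\xi\|^2}{2\,\xi^*W\xi}=(1+o(1))\frac{\kappa_n}{2\kappa_s}.
$$
Lemma 8 now yields
$$
R(p,s)\ge(1+o(1))\frac{\kappa_n\kappa_s}2=(1+o(1))\frac{ps}{2\pi^2}.\qquad∎
$$

### C.3 Small supports

It remains to prove $R(p,s)\ge c\,ps$ for bounded $s$. Taking $H=I$ with exact steps shows that $R(p,s)\ge1$.

Let $s=2$ and suppose that $n=\lfloor(p-3)/6\rfloor\ge1$. For $\xi\in\mathbb R^n$, set
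$$
t=\mathbf 1^\top\xi,\qquad\bar\xi=\xi-\tfrac tn\mathbf 1,\qquad\sigma=\sqrt{\tfrac{n+1}{2n}},\qquad\eta=\frac{\bar\xi^\top K_n\mathbf 1}{2n\sigma},
$$
and use primes for a second vector $\xi'$. By (7),
$$
\xi^\top V_n\xi'=\Big[\tfrac14\bar\xi^\top\bar\xi'+\tfrac12\bar\xi^\top K_n\bar\xi'\Big]+\Big[\sigma^2tt'+\tfrac{\eta\eta'}n+\sigma(\eta t'-t\eta')\Big]+\Big[\tfrac14\bar\xi^\top\bar\xi'-\tfrac{\eta\eta'}n\Big].
$$
Since $\|K_n\mathbf 1\|^2\le n^3/3$, we have $\eta^2/n\le\|\bar\xi\|^2/6$. So the last bracket equals $(C\xi)^\top C\xi'$ for some $C\in\mathbb R^{n\times n}$, and $C\mathbf 1=0$.

Let $\Lambda\xi\in\mathbb R^{p-1}$ be the concatenation of the three blocks
$$
\bar\xi\otimes(\tfrac12,\tfrac12),\qquad\big(\sigma t,\ \tfrac\eta n\mathbf 1_n,\ -\sigma t,\ -\tfrac\eta n\mathbf 1_n\big),\qquad C\xi\otimes(1,-1),
$$
of total length $6n+2$, followed by zeros. Each block has zero sum, so distinct blocks do not interact in the bilinear form $V_{p-1}$. By (7), the three blocks contribute the three brackets above, in the same order.

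Thus $Q=V_n$, the map $\Lambda$ is injective, and we may take $W=I$ in Lemma 8. Let $S$ consist of the two positions holding $\pm\sigma t$. Then $X=\mathbb R\mathbf 1$ and $\mu=(n+1)/2$. This gives $R(p,2)\ge(p-2)/12$, which also holds trivially when $n=0$.

Now add to both supports $s-2$ features orthogonal to each other and to all the others. The two rates are unchanged, so
$$R(p,s)\ge\max\{1,(p-s)/12\}.$$
This is at least a constant times $ps$ when $s$ is bounded. Together with Appendices B and C.2, it proves Theorem 2. ∎
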